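\documentclass[reprint,amsmath,amssymb,aps,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Hout}{\mathcal{H}_{\rm out}}
\newcommand{\Hanc}{\mathcal{H}_{\rm anc}}
\newcommand{\bmnls}{\beta_{\rm MNLS}}
\newcommand{\fmnls}{f_{\rm MNLS}}

\begin{document}

\title{Shot Noise Selects the Interpolant: Minimum Variance Bias of Quantum Models in the Small-Step, Many-Shot Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A variational quantum circuit is a linear model. To improve on linear regression with the same features, it must fit the data with weights other than the minimum norm least square (MNLS) estimator. We show that, on long time scales, measurement noise can decide which weights it picks. We study parameter-shift gradient descent on the square loss with step size $\eta$ and $s$ shots, in the limit $\eta\to0$, $s\to\infty$ at fixed circuit size, for generic labels that the model can fit. Over $s/\eta^2$ steps, the model follows an explicit differential equation on the set of interpolants. Suppose that the circuit has one fully trainable block and enough unmeasured qubits, and that all training outputs are estimated to equal precision. We prove that, from almost every initialization, the model then converges to a global minimizer of the total measurement variance among all quantum channels that fit the data. This semidefinite program takes the place of the MNLS. For product circuits with $p$ weights and $M$ data points, the noise drives all but at most $2M$ weights to $\pm1$, so the norm becomes nearly maximal when $M\ll p$. For a Fourier model on $O(\log p)$ qubits, it leads to $\ell_1$ minimization and learns a single frequency from $O(\log^4p)$ samples. The MNLS needs $\Omega(p)$ samples, and so does the same circuit with exact gradients, for a suitable initialization and a large observable norm. We claim neither polynomial bounds on $s$ and $1/\eta$ nor an advantage over all classical algorithms.
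\end{abstract}

\maketitle

\section{Introduction}

Variational quantum circuits (VQCs) are among the most studied quantum models for supervised learning. Their output is linear in a feature map fixed by the data encoding \cite{schuld}, and the same features can often be used classically, directly or by random sampling \cite{landman}. When there are more features than data points, many weight vectors fit the data. Two models with the same features can then differ only in which of these interpolants they select.

Thabet, Monbroussou, Mamon and Landman \cite{thabet} made this the basis of a criterion for quantum advantage. Classical gradient descent selects the minimum norm least square (MNLS) estimator, so a useful quantum model has to end up elsewhere, at a weight vector of larger norm. They exhibited random circuits with large weights. They left open which interpolant a trained circuit reaches and whether it generalizes better.

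Earlier work shows that VQCs can depart from kernel methods, in the functions they express \cite{jerbi} and in their convergence rates \cite{you}. These analyses use exact expectation values. Training with finitely many measurement shots can be made unbiased \cite{sweke}. For a class of wide circuits, polynomially many shots reproduce exact training over the time needed to fit the data \cite{girardi}. Noise can help to escape saddle points \cite{liu}. It also acts as a regularizer, both in regression on measured features \cite{lomonaco} and on noisy hardware \cite{zhang}. Kreplin and Roth \cite{kreplin} add the measurement variance to the loss by hand in order to reduce it. To our knowledge, none of these works identifies the interpolant that unbiased finite-shot training selects.

In this work, we identify it for several families of circuits. The starting point is that shot noise does not vanish when the training error does. It keeps perturbing the model, and the perturbations add up to a systematic drift along the set of interpolants. More shots slow this drift but do not remove it. All our results concern the limit of small steps and many shots at fixed circuit size, with generic labels.

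\begin{itemize}
\item We derive the drift for any circuit with the trainable gates described below (Theorem~\ref{thm:slow}).
\item For one fully trainable block with enough unmeasured qubits and equal-precision readout, we prove global convergence to the interpolant of \emph{minimum measurement variance}, from almost every initialization (Theorem~\ref{thm:minvar}). This is our main result. It allows noncommuting observables and data on both sides of the block. It is informative when the observables have more than two eigenvalues.
\item For product circuits, the noise pushes the weight norm to nearly its \emph{maximum}, which can ruin a correct model (Theorem~\ref{thm:product}). For a Fourier model with a fully trainable input state, it can reduce the sample size from order $p$ to polylogarithmic in $p$ (Theorem~\ref{thm:fourier}).
\end{itemize}

The mechanism behind the first item is known in classical learning. Noise injected in the labels drives gradient descent towards flat minima \cite{blanc,damian,lwa}, and this yields sparsity in quadratically parametrized linear models \cite{haochen,lwa}. Theorem~\ref{thm:slow} adapts the reduction of Katzenberger \cite{katz} and of Li, Wang and Arora \cite{lwa} to a product of two noisy estimators. The new results are the global characterization of the selected quantum model and its consequences. They use two further known ideas: the squared gradient of an expectation value is a variance \cite{hughston}, and rank-deficient factorizations of semidefinite programs have no spurious local minima \cite{journee}.

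\section{Results}

\subsection{Setup and notations}

A quantum model $f(x;\theta)$ is the expectation value of an observable $O(x)$ at the output of a circuit. The data $x$ may enter through gates, through the observable, or both. We allow two kinds of trainable gates, each of which occurs once in the circuit:
\begin{itemize}
\item a \textbf{Pauli rotation} $e^{-i\theta_aP_a/2}$;
\item a \textbf{fully trainable block}, that is, an arbitrary unitary $V$ on $n$ qubits. We write $N=2^n$.
\end{itemize}
The parameter space $\cM$ is thus a product of circles and unitary groups. A rotation has one derivative $\partial_a$. A block has one derivative $\partial_a$ for each Pauli string $P_a$, defined by $V\mapsto e^{-i\varepsilon P_a/2}V$. We declare these directions orthonormal. A step $h=(h_a)$ adds $h_a$ to each angle and multiplies each block on the left by $\exp(-i\sum_ah_aP_a/2)$, as in \cite{wiersema}. Steps therefore follow geodesics of $\cM$.

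Given data $(x_i,y_i)_{i\le M}$, we set $f_i(\theta)=f(x_i;\theta)$ and $r_i=f_i-y_i$. The loss and the set of interpolants are
\begin{equation}
L=\frac12\sum_{i=1}^Mr_i^2,\qquad \Gamma=\{\theta:L(\theta)=0\}.
\end{equation}
We call $y$ \emph{regular} if $\Gamma$ is nonempty and the tangent kernel $\Theta_{ij}=\langle\nabla f_i,\nabla f_j\rangle$ is invertible at every point of $\Gamma$. By Sard's theorem, almost every $y$ that the model can fit is regular. In that case $\Gamma$ is a compact analytic submanifold, and $P_\Gamma$ denotes the orthogonal projection onto its tangent space. The \emph{measurement variance} at the $i$-th point is
\begin{equation}
\Delta_i(\theta)=\langle O(x_i)^2\rangle-\langle O(x_i)\rangle^2 .
\end{equation}

\subsection{Bias of exact gradients}

Write the model as $f(x)=\beta^\top\phi(x)$ with $p$ features, and let $\Phi_{ij}=\phi_j(x_i)$. Gradient descent on $\beta$ from the origin stays in the row space of $\Phi$. When $\Phi$ has rank $M$, it converges to
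\begin{equation}
\bmnls=\Phi^\top(\Phi\Phi^\top)^{-1}y .
\end{equation}
For a circuit, let $U\subset\cM$ be the set of initializations from which the gradient flow of $L$ converges to $\Gamma$. Let $G(\theta_0)\in\Gamma$ be the limit. Every point of $\Gamma$ is stationary, so with exact gradients training ends at $G(\theta_0)$.

\subsection{Training with finitely many shots}

At each step, $f_i$ is estimated by a mean $\hat f_i$ of shots. Its gradient is estimated by the parameter-shift rule \cite{shift}, with $s$ fresh shots for each shifted circuit. Given $\theta$, all shots are independent, bounded and unbiased. The step is
\begin{equation}\label{eq:step}
h=-\eta\sum_{i=1}^M(\hat f_i-y_i)\,\widehat{\nabla f_i},
\end{equation}
so that $\EE h=-\eta\nabla L$. We assume that $\hat f_i$ uses at least a constant times $s$ shots, and that $s\operatorname{Var}\hat f_i$ converges uniformly to a smooth function $D_i(\theta)$ as $s\to\infty$. Two readouts will matter.
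\begin{itemize}
\item[(D)] \textbf{Direct readout.} Each $O(x_i)$ is measured $s$ times in its eigenbasis. Then $D_i=\Delta_i$.
\item[(E)] \textbf{Equal precision.} We have $D_i=1$ on $\Gamma$ for all $i$.
\end{itemize}
For an example of (E), take a readout with two outcomes $\pm B$, such as a Hadamard test, where $B\ge\|O(x_i)\|$ and $B>|y_i|$. One shot has variance $B^2-f_i^2$, so it suffices to give $\lceil s(B^2-y_i^2)\rceil$ shots to the $i$-th point. If the labels have equal modulus, all points receive the same number.

\section{Bias of quantum models trained with finite shots}

\subsection{The drift along the interpolants}

During the first $O(1/\eta)$ steps, the iterates $\theta_k$ follow the gradient flow and approach $G(\theta_0)$. They then fluctuate around $\Gamma$. Because the model is nonlinear in $\theta$, each fluctuation leaves a mean displacement of order $\eta^2/s$ along $\Gamma$.

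\begin{theorem}[Slow dynamics]\label{thm:slow}
Let $y$ be regular and $\theta_0\in U$. On $\Gamma$, let $A$ be the symmetric matrix solving $A\Theta+\Theta A=\operatorname{diag}(D_i)$, and define
\begin{multline}\label{eq:drift}
b=P_\Gamma\Big(-\frac14\sum_iD_i\,\nabla\|\nabla f_i\|^2\\
+\frac12\sum_{i,j}(\Theta A)_{ij}\,[\nabla f_i,\nabla f_j]\Big),
\end{multline}
where $[\cdot,\cdot]$ is the Lie bracket of vector fields. Let $\vartheta$ solve $\dot\vartheta=b(\vartheta)$ with $\vartheta(0)=G(\theta_0)$. For every $t>0$,
\begin{equation}
\theta_{\lfloor ts/\eta^2\rfloor}\longrightarrow\vartheta(t)\quad\text{in probability}
\end{equation}
as $\eta\to0$ and $s\to\infty$, at any relative rate.
\end{theorem}

The proof is in Appendix~\ref{app:slow}. The field $b$ depends on neither $\eta$ nor $s$. When the model at $\vartheta(t)$ converges as $t\to\infty$, we call its limit the \emph{selected model}. Finite-shot training then comes arbitrarily close to it, with probability arbitrarily close to one, if we choose $t$ large, then $\eta$ small and $s$ large.

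The bracket term vanishes under (E), since $\Theta A=I/2$ there. It also vanishes when the gradient fields commute.

\subsection{Fully trainable blocks select the minimum variance}

Suppose that a unitary circuit acts on a pure state, and that its trainable gates are $m$ blocks acting on all $n$ qubits. Lemma~\ref{lem:grad} below gives
\begin{equation}\label{eq:gradvar}
\|\nabla f_i\|^2=\frac{mN}{2}\,\Delta_i .
\end{equation}
Under (E), the drift is therefore gradient descent on $\sum_i\Delta_i$ along $\Gamma$, however the data are re-uploaded. For one block, we can say where it ends.

Split the qubits as $\Hout\otimes\Hanc$, where only $\Hout$ is measured, and consider
\begin{equation}\label{eq:block}
f(x;V)=\langle\psi(x)|V^\dagger\,(O(x)\otimes I)\,V|\psi(x)\rangle .
\end{equation}
A fixed $O$ gives the architecture of the simple Fourier model of \cite{thabet}. A fixed $\psi$ gives the flipped models of \cite{shadows}.

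Let $\rho_i=|\psi(x_i)\rangle\langle\psi(x_i)|$ and $O_i=O(x_i)$. Let $\mathcal E$ be the span of the vectors $\psi(x_i)$, of dimension $k\le M$. Applying $V$ and discarding $\Hanc$ defines a channel from $\mathcal E$ to $\Hout$. We say that a channel $\cN$ \emph{interpolates} if $\Tr[O_i\cN(\rho_i)]=y_i$ for all $i$. Its variances are then
\begin{equation}
\Delta_i(\cN)=\Tr[O_i^2\cN(\rho_i)]-y_i^2 .
\end{equation}

\begin{theorem}[Minimum variance]\label{thm:minvar}
Consider the model \eqref{eq:block} with $\dim\Hanc>k\dim\Hout$, and let $y$ be regular. Haar-almost every initialization lies in $U$ and has the following properties.
\begin{enumerate}
\item With readout (E), the channel of $\vartheta(t)$ converges to a minimizer of $\sum_i\Delta_i(\cN)$ over all interpolating channels.
\item With readout (D), if $k=1$ and the $O_i$ commute, it converges to a minimizer of $\sum_i\Delta_i(\cN)^2$ over all interpolating channels.
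\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minvar}. The first problem is a semidefinite program and the second is convex. When the minimizer is unique, the selected channel does not depend on the initialization. The condition on $\Hanc$ holds, for instance, if $O(x)$ acts on $\ell$ of the $n$ qubits and $M<2^{n-2\ell}$.

On $\Gamma$, the sum $\sum_i\Delta_i$ is the expected squared error of a \emph{single} measurement of each $O_i$, the figure of merit of quantum estimation theory \cite{personick}. The loss contains no such term, and its gradient is estimated without bias. Training nevertheless finds the interpolant that needs the fewest shots on its training inputs.

The program constrains $V$ only on $\mathcal E$. Also, if each $O_i$ has only two eigenvalues, then $\Delta_i$ is fixed by $y_i$ and every interpolant is optimal.

\subsection{Training time as inverse temperature}

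For commuting observables, the whole trajectory is explicit. Let $k=1$, let the $O_i$ commute, and let $w(z)$ be the distribution of their joint eigenvalues $z\in\RR^M$ in the output state. Denote by $w_{\rm init}$ this distribution before training, and by $w_t$ its value at $\vartheta(t)$.

\begin{proposition}\label{prop:gibbs}
In this setting, let $y$ be regular, let the initialization lie in $U$, and use readout (E). Then $w_t$ is the unique minimizer of
\begin{equation}
\mathrm{KL}(w\|w_{\rm init})+\frac{N^2t}{16}\sum_i\operatorname{Var}_w(z_i)
\end{equation}
among the distributions $w$ with mean $y$.
\end{proposition}

Exact gradients correspond to $t=0$ and select the interpolant of maximum entropy relative to the initialization. Shot noise then anneals the model towards minimum variance.

\section{Examples of separation from the MNLS}

Let $\Omega\subset\mathbb Z^d$ be finite with $\Omega\cap(-\Omega)=\emptyset$. The \emph{Fourier features} are the $p=2|\Omega|$ functions $\sqrt{2/p}\,\cos(\omega^\top x)$ and $\sqrt{2/p}\,\sin(\omega^\top x)$ with $\omega\in\Omega$. Inputs are drawn independently from the uniform measure $\mu$ on $[0,2\pi]^d$. The test error against a target $f^*=\beta^{*\top}\phi$ is
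\begin{equation}
\|f-f^*\|_\mu^2=\|\beta-\beta^*\|^2/p .
\end{equation}
If $M\le p$, then almost surely $\Phi$ has rank $M$ and no zero column, since the features are linearly independent analytic functions.

\subsection{Product circuits maximize the norm}

Take $p$ qubits, rotate the $j$-th one from $|0\rangle$ by the angle $\theta_j$ about the $y$ axis, and measure $O(x)=\sum_j\phi_j(x)\sigma^z_j$. This is a linear model with weights $\beta_j=\cos\theta_j\in[-1,1]$, trained by ordinary parameter-shift gradient descent. The next theorem holds for any feature map.

\begin{theorem}[Nearly maximal norm]\label{thm:product}
Suppose that $\Phi$ has no zero column and that $y$ is regular. Almost every $\theta_0$ lies in $U$, and $\vartheta(t)$ converges to a point where $|\beta_j|=1$ for all but at most $2M$ indices with readout (D), and all but at most $M$ with readout (E). In both cases,
\begin{equation}
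p-2M\le\|\beta\|^2\le p .
\end{equation}
\end{theorem}

Each qubit drifts to a pole of the Bloch sphere, where its outcome is deterministic. Only a few qubits stay behind to fit the data.

\begin{corollary}\label{cor:harm}
Take Fourier features, $M<p/2$, and either readout. Almost surely over the inputs, for almost every $\beta^*\in[-\frac12,\frac12]^p$ with labels $y=\Phi\beta^*$, the model selected from almost every initialization has
\begin{equation}
\|f-f^*\|^2_\mu\ge\frac14\Big(1-\frac{2M}{p}\Big).
\end{equation}
This includes initializations arbitrarily close to the target, from which exact gradient flow ends with arbitrarily small test error.
\end{corollary}

Both statements are proved in Appendix~\ref{app:product}.

\subsection{A Fourier model that benefits from its noise}

Let $\Hout$ consist of one qubit and a register of $\lceil\log_2(|\Omega|+1)\rceil$ qubits. The register has one basis state $|\omega\rangle$ for each $\omega\in\Omega$, and its other basis states are called idle. Let $\Hanc$ have one more qubit than $\Hout$. In \eqref{eq:block}, take $\psi=|0\cdots0\rangle$ and
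\begin{equation}\label{eq:fourierobs}
O(x)=B\sum_{\omega\in\Omega}|\omega\rangle\langle\omega|\otimes\big(\cos(\omega^\top x)\,\sigma^x+\sin(\omega^\top x)\,\sigma^y\big).
\end{equation}
This amounts to one encoding layer, a controlled rotation by $\omega^\top x$, followed by a fixed observable with eigenvalues $0$ and $\pm B$. The circuit has $O(\log p)$ qubits and $\operatorname{poly}(p)$ parameters. It computes
\begin{equation}
f(x)=\sum_{\omega\in\Omega}a_\omega\cos(\omega^\top x)+b_\omega\sin(\omega^\top x).
\end{equation}
Write $\|f\|_{\rm A}=\sum_\omega(a_\omega^2+b_\omega^2)^{1/2}$ for the $\ell_1$ norm of its Fourier coefficients. Fix a unitary $V_*$ that leaves $\Hout$ maximally mixed.

\begin{theorem}[Sample separation]\label{thm:fourier}
There is an absolute constant $C$ with the following property. Let $\kappa\ge1$ and $C\kappa\log^4p\le M\le p/8$. With probability at least $1-1/p$ over the inputs, the statements below hold for every target $f^*$ with at most $\kappa$ frequencies from $\Omega$, every $\delta>0$, all large enough $B$, and almost all labels $y$ close enough to $(f^*(x_i))_i$.
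\begin{enumerate}
\item With readout (E), the model selected from almost every initialization minimizes $\|f\|_{\rm A}$ among all interpolants with frequencies in $\Omega$, and $\|f-f^*\|_\mu\le\delta$.
\item From every initialization close enough to $V_*$, exact gradient flow ends at a model with $\|f-\fmnls\|_\mu\le\delta$.
\end{enumerate}
Moreover, for any inputs and at least half of the $\omega\in\Omega$, the target $f^*(x)=\cos(\omega^\top x)$ has $\|\fmnls-f^*\|_\mu^2\ge\frac12\|f^*\|_\mu^2$, whatever the labels.
\end{theorem}

The proof is in Appendix~\ref{app:fourier}. The circuit, the data, the loss and the initialization can be taken identical in the two items. With exact gradients, the quantum model is essentially the MNLS and fails until $M$ is of order $p$. With shot noise, it succeeds with $O(\log^4p)$ samples.

\section{Discussion}

\subsection{What the norm criterion detects}

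For bounded labels and a well-conditioned kernel, $\|\bmnls\|^2=O(M)$. In both examples, the selected model has $\|\beta\|^2$ of order $p$. In the first this is Theorem~\ref{thm:product}, and in the second a single cosine has $\|\beta\|^2=p/2$. When $M\ll p$, both therefore meet the necessary condition of \cite{thabet} as a result of training. Yet the first forgets a correct model, and the second learns one that the MNLS misses. The norm does not separate these cases. For the circuits of Theorem~\ref{thm:minvar}, the relevant question is whether the target is the interpolant of least variance.

The limits of many shots and of long training do not commute. A simulation with exact expectation values describes the first $O(1/\eta)$ steps. It can be wrong about the test error after $s/\eta^2$ steps, however large $s$ is. Stopping early avoids the drift where it is harmful.

\subsection{Open questions}

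Our limits are taken at fixed circuit size, and we have not bounded the required $s$ and $1/\eta$. Polynomial bounds for product circuits would be a natural next step.

With direct readout and noncommuting observables, the bracket term in \eqref{eq:drift} can contribute, and we do not know the long-time behavior. For fully trainable blocks with two-valued observables and readout (E), the drift vanishes. Any selection must then come from the noise in the gradient estimates, which acts on the longer scale $s^2/\eta^2$.

Finally, classical basis pursuit also solves the task of Theorem~\ref{thm:fourier}. It remains open whether a natural circuit of polynomial size has a minimum variance interpolant that is both useful and classically hard to find.

\section{Conclusion}

Classical linear regression selects the interpolant of minimum norm. We have shown that, under the conditions of Theorem~\ref{thm:minvar}, a quantum model trained on its own measurement outcomes selects an interpolant of minimum variance. The criterion is explicit and convex, and it is reached from almost every initialization. It depends on the second moments of the measured observables, which do not appear in the loss. The choice of observable is therefore also a choice of inductive bias.

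\onecolumngrid
\appendix

\section{Table of notations}

\begin{center}
\begin{tabular}{|c|l|c|l|}
\hline
$M,\ p$ & numbers of data points and features & $\eta,\ s$ & step size and number of shots\\
$\cM,\ \Gamma$ & parameter space and set of interpolants & $\Delta_i$ & measurement variance at $x_i$\\
$X_i=\nabla f_i$ & gradient field of the $i$-th output & $D_i$ & limit of $s\operatorname{Var}\hat f_i$\\
$\Theta$ & tangent kernel $\langle X_i,X_j\rangle$ & $U,\ G$ & basin and limit map of the gradient flow\\
$P_\Gamma$ & projection onto the tangent space of $\Gamma$ & $b,\ \vartheta$ & drift and its trajectory\\
\hline
\end{tabular}
\end{center}

\section{Two facts on gradient flows}

\begin{fact}[\cite{falconer,fenichel}; see also \cite{lwa}]\label{fact:G}
Let $L\ge0$ be smooth on a compact Riemannian manifold. Suppose that its zero set $\Gamma$ is a compact submanifold, and that its Hessian is positive definite in the directions normal to $\Gamma$. Then the basin $U$ of $\Gamma$ under the gradient flow is an open neighborhood of $\Gamma$, and the limit map $G:U\to\Gamma$ is smooth.
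\end{fact}

This applies when $y$ is regular, since $\Hess L=\sum_iX_iX_i^\top$ on $\Gamma$ and the $X_i$ span the normal space.

\begin{fact}[\cite{loja,lee}]\label{fact:saddle}
Let $F$ be an analytic function on a compact analytic Riemannian manifold. Every trajectory of $-\nabla F$ converges to a critical point. For almost every initial point, the Hessian at the limit is positive semidefinite.
\end{fact}

The second statement is the theorem of \cite{lee} that an unstable fixed point of a local diffeomorphism is almost never reached, applied to the time-one map of the flow. We also use repeatedly that, at a critical point, the second derivative along any smooth curve is the Hessian evaluated on its velocity.

\section{Proof of Theorem~\ref{thm:slow}}\label{app:slow}

Vector fields act on functions as derivations. In particular, $X_ir_j=\Theta_{ij}$.

\begin{lemma}\label{lem:hess}
Let $g$ be smooth on $\Gamma$ and let $\tilde g=g\circ G$. Then $\langle\nabla\tilde g,\nabla L\rangle=0$ on $U$. On $\Gamma$,
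\begin{equation}
X_i\tilde g=0,\qquad \frac12\sum_iD_i\,\Hess\tilde g\,[X_i,X_i]=b\,g .
\end{equation}
Moreover, the preimage under $G$ of a null subset of $\Gamma$ is null.
\end{lemma}

\begin{proof}
The map $G$ is constant along the gradient flow, so
\begin{equation}\label{eq:inv}
\sum_jr_j\,X_j\tilde g=0\quad\text{on }U .
\end{equation}
Applying $X_l$ and evaluating on $\Gamma$ gives $\sum_j\Theta_{lj}X_j\tilde g=0$, hence $X_j\tilde g=0$. Since $G$ is the identity on $\Gamma$, it follows that $dG=P_\Gamma$ there.

Let $Q_{ij}=X_i(X_j\tilde g)$ on $\Gamma$. Applying $X_kX_l$ to \eqref{eq:inv} and evaluating on $\Gamma$ gives $Q\Theta+\Theta Q^\top=0$. The matrix $R=Q-Q^\top$ has entries $R_{ij}=[X_i,X_j]\tilde g$, and so $Q\Theta+\Theta Q=\Theta R$. By the definition of $A$,
\begin{equation}
\sum_iD_iQ_{ii}=\Tr[(A\Theta+\Theta A)Q]=\Tr[A\Theta R]=\sum_{i,j}(\Theta A)_{ij}\,[X_i,X_j]\tilde g .
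\end{equation}
A gradient field satisfies $\nabla_{X_i}X_i=\frac12\nabla\|X_i\|^2$. Therefore
\begin{equation}
\Hess\tilde g\,[X_i,X_i]=Q_{ii}-\tfrac12\big\langle\nabla\|X_i\|^2,\nabla\tilde g\big\rangle .
\end{equation}
Together with $dG=P_\Gamma$, these two identities give \eqref{eq:drift}.

Finally, $G$ is a submersion near $\Gamma$. The gradient flow carries every point of $U$ into this neighborhood by a diffeomorphism that preserves $G$. So $G$ is a submersion on all of $U$, and it pulls null sets back to null sets.
\end{proof}

Choose $\delta_1>0$ such that the tube $T=\{L\le\delta_1\}$ lies in $U$ and $\Theta$ is uniformly positive definite on $T$. Below, $c$ and $C$ are positive constants that do not depend on $\eta$ or $s$. On $T$, we have
\begin{equation}
\|\nabla L\|^2\ge cL,\qquad \operatorname{dist}(\theta,G(\theta))\le C\sqrt L .
\end{equation}
Put $\nu=\eta/s$, so that one step corresponds to the slow time $\eta\nu$. Since $\|h\|\le C\eta$, for small $\eta$ a step from $T$ stays in a fixed compact subset of $U$.

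\medskip\noindent\emph{Moments of one step.}
Write $\hat f_i=f_i+\xi_i$ and $\widehat{\nabla f_i}=X_i+\zeta_i$. Then
\begin{equation}\label{eq:hdecomp}
h=-\eta\nabla L-\eta\sum_i(\xi_iX_i+r_i\zeta_i+\xi_i\zeta_i).
\end{equation}
The errors $\xi_i$ and $\zeta_i$ are independent and centered. They are averages of at least $cs$ bounded independent terms, so their $m$-th moments are $O(s^{-m/2})$. For $m\le4$, conditionally on $\theta$, we get
\begin{equation}\label{eq:mom}
\EE\|h\|^m\le C\eta^m\big(L^{m/2}+s^{-m/2}\big),\qquad
\EE\,hh^\top=\frac{\eta^2}{s}\sum_i\big(D_i+o(1)\big)X_iX_i^\top+O\Big(\eta^2L+\frac{\eta^2}{s^2}\Big).
\end{equation}

\medskip\noindent\emph{The iterates stay near $\Gamma$.}
Let $L'$ be the loss after one step from $\theta\in T$. Along the step, the second derivative of $L$ is at most $C\|h\|^2$, and that of $L^2$ is at most $C(\sqrt L+\|h\|)^2\|h\|^2$. Taylor's formula and \eqref{eq:mom} give
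\begin{equation}
\EE L'\le L-c\eta L+C(\eta^2L+\eta\nu),\qquad
\EE L'^2\le L^2-c\eta L^2+C(\eta^2L^2+\eta\nu L+\eta^2\nu^2).
\end{equation}
We absorb the term $\eta\nu L$ by Young's inequality. For small $\eta$, and with new constants,
\begin{equation}\label{eq:contract}
\EE L'\le(1-c\eta)L+C\eta\nu,\qquad \EE L'^2\le(1-c\eta)L^2+C\eta\nu^2 .
\end{equation}

Suppose for now that $\theta_0\in T$. Write $L_k=L(\theta_k)$, let $\tau$ be the first exit time from $T$, and let $K=\lfloor t/(\eta\nu)\rfloor$. By the second inequality in \eqref{eq:contract}, the process $L_{k\wedge\tau}^2+C\eta\nu^2(K-k)$ is a nonnegative supermartingale for $k\le K$. Hence, for $0<\delta\le\delta_1$,
\begin{equation}\label{eq:exit}
\Pr\Big[\max_{k\le K}L_k>\delta\Big]\le\frac{L_0^2+Ct\nu}{\delta^2}.
\end{equation}
Summing the first inequality gives
\begin{equation}\label{eq:sumL}
\EE\sum_{k<K\wedge\tau}L_k\le C\Big(\frac{L_0}{\eta}+K\nu\Big)\le\frac{C(1+t)}{\eta}.
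\end{equation}

\medskip\noindent\emph{Motion of the projection.}
Let $z_k=G(\theta_k)$, and let $g$ be smooth on $\Gamma$. We expand $\tilde g$ to second order along the geodesic step. The first-order term has mean zero, by Lemma~\ref{lem:hess}. In the second-order term, we may replace $\theta_k$ by $z_k$, at the cost of changing $\sum_iD_i\Hess\tilde g[X_i,X_i]$ by $O(\sqrt{L_k})$. By \eqref{eq:mom} and Lemma~\ref{lem:hess}, for $k<\tau$,
\begin{equation}
\EE\big[g(z_{k+1})-g(z_k)\,\big|\,\theta_k\big]=\eta\nu\,(b\,g)(z_k)
+O\Big(\eta\nu\big(\sqrt{L_k}+o(1)\big)+\eta^2L_k+\frac{\eta^2}{s^2}+\frac{\eta^3}{s^{3/2}}\Big).
\end{equation}
By \eqref{eq:sumL} and the Cauchy--Schwarz inequality, the error terms sum over $k<K\wedge\tau$ to
\begin{equation}
O\big(\sqrt\nu+o(1)+\eta+1/s+\eta/\sqrt s\big)
\end{equation}
in expectation, which tends to zero.

Next, $X_i\tilde g=O(\sqrt L)$ on $T$, because it vanishes on $\Gamma$. By \eqref{eq:hdecomp}, the conditional variance of $g(z_{k+1})-g(z_k)$ is therefore at most
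\begin{equation}
C\Big(\frac{\eta^2L_k}{s}+\frac{\eta^2}{s^2}+\eta^4L_k\Big).
\end{equation}
These variances sum to $O(\nu+1/s+\eta^3)$ in expectation. By Doob's inequality, the martingale part tends to zero in probability, uniformly in $k\le K\wedge\tau$.

Embed $\Gamma$ in a Euclidean space, and take for $g$ each coordinate in turn. We obtain
\begin{equation}
z_k=z_0+\eta\nu\sum_{j<k}b(z_j)+e_k,\qquad \max_{k\le K\wedge\tau}\|e_k\|\to0\ \text{ in probability}.
\end{equation}
The field $b$ is Lipschitz on the compact manifold $\Gamma$. By Gr\"onwall's inequality, the distance between $z_k$ and the solution of $\dot\vartheta=b(\vartheta)$ started at $z_0$, taken at time $k\eta\nu$, tends to zero in probability. The convergence is uniform in $k\le K\wedge\tau$ and in $\theta_0\in T$.

\medskip\noindent\emph{General initializations.}
Let $\theta_0\in U$ and $0<\delta_0<\delta\le\delta_1$. The gradient flow enters $\{L<\delta_0\}$ at some finite time $t_0$. Over $k_0=\lfloor t_0/\eta\rfloor$ steps, the iterates form an Euler scheme for this flow, with centered errors of total variance $O(\eta)$. By Doob's and Gr\"onwall's inequalities, $\theta_{k_0}$ converges in probability to the position of the flow at time $t_0$. Hence $L_{k_0}\le\delta_0$ with probability tending to one, and $G(\theta_{k_0})\to G(\theta_0)$. These steps take the slow time $k_0\eta\nu\to0$.

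We restart the argument above at $k_0$. By \eqref{eq:exit}, outside an event of probability $\delta_0^2/\delta^2+o(1)$,
\begin{equation}
\operatorname{dist}(\theta_K,\vartheta(t))\le C\sqrt\delta+o(1).
\end{equation}
Letting $\delta_0\to0$ and then $\delta\to0$ completes the proof. \qed

\section{Proofs of Theorem~\ref{thm:minvar} and Proposition~\ref{prop:gibbs}}\label{app:minvar}

\begin{lemma}\label{lem:grad}
Let $H$ be Hermitian, let $\psi$ be a unit vector, and put $\chi=V\psi$ and $F(V)=\langle\chi|H|\chi\rangle$. Along $\nabla F$, the vector $\chi$ has velocity $\frac N4(H-F)\chi$. Moreover,
\begin{equation}
\|\nabla F\|^2=\frac N2\big(\langle\chi|H^2|\chi\rangle-F^2\big).
\end{equation}
\end{lemma}

\begin{proof}
With $\rho=|\chi\rangle\langle\chi|$, we have $\partial_aF=\frac i2\Tr(P_a[H,\rho])$. The Pauli strings are an orthogonal basis with $\Tr P_a^2=N$, so $\sum_a(\partial_aF)P_a=\frac{iN}2[H,\rho]$. The velocity of $\chi$ is
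\begin{equation}
-\frac i2\cdot\frac{iN}2[H,\rho]\chi=\frac N4(H-F)\chi .
\end{equation}
The derivative of $F$ along this velocity equals $\|\nabla F\|^2$, which gives the second claim.
\end{proof}

For a block inside a longer unitary circuit, take for $H$ the observable conjugated by the later gates. Its variance is $\Delta_i$, and summing over the blocks gives \eqref{eq:gradvar}.

For the model \eqref{eq:block}, both $f_i=\Tr[O_i\cN(\rho_i)]$ and $q_i=\Tr[O_i^2\cN(\rho_i)]$ are linear in the channel.

\begin{lemma}\label{lem:convex}
Let $\dim\Hanc>k\dim\Hout$, and let $F$ be a smooth convex function of $(f_i,q_i)_{i\le M}$. Suppose that $V$ is a critical point of $F$ on the unitary group, and that the Hessian at $V$ is nonnegative on every direction along which all $df_i$ and $dq_i$ vanish. Then the channel of $V$ minimizes $F$ over all channels from $\mathcal E$ to $\Hout$.
\end{lemma}

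\begin{proof}
Let $\cN$ be the channel of $V$. Linearize $F$ at $\cN$ by setting
\begin{equation}
H_i=\frac{\partial F}{\partial f_i}\,O_i+\frac{\partial F}{\partial q_i}\,O_i^2,\qquad
\ell(\cN')=\sum_i\Tr[H_i\,\cN'(\rho_i)] .
\end{equation}
By convexity, it suffices to show that $\ell(\cN')\ge\ell(\cN)$ for every channel $\cN'$.

The space $V\mathcal E$ lies in $\Hout\otimes\mathcal S$ for some subspace $\mathcal S\subset\Hanc$ of dimension at most $k\dim\Hout$. Choose a unit vector $e\perp\mathcal S$. For any linear map $W:\mathcal E\to\Hout$, the maps
\begin{equation}
V_\varepsilon=\big(V|_{\mathcal E}+\varepsilon\,W\otimes|e\rangle\big)\big(I+\varepsilon^2W^\dagger W\big)^{-1/2}
\end{equation}
are isometries on $\mathcal E$. They extend to a smooth curve of unitaries through $V$. Since $e\perp\mathcal S$, the cross terms vanish when $\Hanc$ is traced out. The channel of $V_\varepsilon$ is therefore
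\begin{equation}
\cN_\varepsilon(\rho)=\cN(\rho)+\varepsilon^2\Big(W\rho W^\dagger-\tfrac12\cN\big(W^\dagger W\rho+\rho W^\dagger W\big)\Big)+O(\varepsilon^4).
\end{equation}
There is no first-order term, so the hypothesis on the Hessian applies to this curve. It gives
\begin{equation}\label{eq:dual}
\sum_i\Tr[H_iW\rho_iW^\dagger]\ge\Tr[ZW^\dagger W],\qquad
Z=\frac12\sum_i\big(\rho_i\,\cN^\dagger(H_i)+\cN^\dagger(H_i)\,\rho_i\big).
\end{equation}
Now sum \eqref{eq:dual} over the Kraus operators $W$ of $\cN'$, which satisfy $\sum W^\dagger W=I$. We obtain $\ell(\cN')\ge\Tr Z=\ell(\cN)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minvar}]
Apply Fact~\ref{fact:saddle} to $L$. From almost every initialization, the gradient flow converges to a critical point with positive semidefinite Hessian. By Lemma~\ref{lem:convex}, this point is a global minimum of $L$, so it lies in $\Gamma$. Thus $U$ has full measure.

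\emph{Item 1.} Put $F=\sum_i(q_i-y_i^2)$, which equals $\sum_i\Delta_i$ on $\Gamma$. By \eqref{eq:drift} and Lemma~\ref{lem:grad},
\begin{equation}\label{eq:bE}
b=-\frac N8P_\Gamma\nabla F .
\end{equation}
Apply Fact~\ref{fact:saddle} on $\Gamma$, and pull the exceptional null set back by Lemma~\ref{lem:hess}. For almost every initialization, $\vartheta(t)$ converges to a critical point $V$ of $F|_\Gamma$ with positive semidefinite Hessian.

Since $y$ is regular, there are multipliers $\lambda_i$ such that $V$ is a critical point of $F_\lambda=F-\sum_i\lambda_if_i$ on the whole group. The Hessian of $F|_\Gamma$ is the restriction of the Hessian of $F_\lambda$ to the directions with $df_i=0$ for all $i$. Lemma~\ref{lem:convex} therefore shows that the channel of $V$ minimizes $F_\lambda$ over all channels. On interpolating channels, $F_\lambda$ differs from $\sum_i\Delta_i$ by a constant. This proves the claim.

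\emph{Item 2.} Now all the input vectors equal one vector $\psi$, up to phases. Right multiplication by a unitary that fixes $\psi$ is an isometry preserving every $f_i$ and $q_i$. Hence all vector fields considered here descend to the unit sphere under $V\mapsto\chi=V\psi$.

By Lemma~\ref{lem:grad}, $X_i$ descends to a multiple of the generator of the flow $\chi\mapsto e^{uO_i}\chi/\|e^{uO_i}\chi\|$, $u\in\RR$. These flows commute, so $[X_i,X_j]$ descends to zero. Such a vector is tangent to $\Gamma$ and is fixed by $P_\Gamma$. The bracket term in \eqref{eq:drift} thus has no effect on $\chi$. The channel evolves exactly as it does under the field
\begin{equation}
-\frac14\sum_i\Delta_i\,P_\Gamma\nabla\Big(\frac N2\Delta_i\Big)=-\frac N{16}P_\Gamma\nabla F,\qquad F=\sum_i(q_i-y_i^2)^2 .
\end{equation}
This $F$ is convex in $(q_i)$, so the argument for item 1 applies unchanged.
\end{proof}

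\begin{proof}[Proof of Proposition~\ref{prop:gibbs}]
By Lemma~\ref{lem:grad}, motion along any combination of the $X_i$ multiplies $w(z)$ by the exponential of an affine function of $z$. This covers the gradient flow of $L$. Its coefficients converge, because the residuals eventually decay exponentially.

By \eqref{eq:bE}, $b$ is the sum of $-\frac N8\nabla\sum_iq_i$ and a combination of the $X_i$. Apply Lemma~\ref{lem:grad} with $H=\sum_iO_i^2$. The first part of $b$ contributes $-\frac{N^2}{16}\|z\|^2$ to $\frac d{dt}\log w(z)$, up to a term independent of $z$. With $\gamma=N^2t/16$, we get
\begin{equation}
w_t(z)=w_{\rm init}(z)\exp\big(-\gamma\|z\|^2+\lambda^\top z+\lambda_0\big)
\end{equation}
for some $\lambda$ and $\lambda_0$ depending on $t$. Since $\vartheta(t)\in\Gamma$, the mean of $w_t$ is $y$. For any $w$ with mean $y$,
\begin{equation}
\mathrm{KL}(w\|w_{\rm init})+\gamma\,\EE_w\|z\|^2=\mathrm{KL}(w\|w_t)+\lambda^\top y+\lambda_0 .
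\end{equation}
The right side is minimized only at $w=w_t$. To conclude, note that $\EE_w\|z\|^2=\sum_i\operatorname{Var}_w(z_i)+\|y\|^2$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:product} and Corollary~\ref{cor:harm}}\label{app:product}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Regard $L$ as a convex function of $\beta$, and let $\gamma_j=\partial L/\partial\beta_j$. Consider a critical point in $\theta$ with positive semidefinite Hessian. If $|\beta_j|<1$, then $\gamma_j=0$. If $|\beta_j|=1$, then $\partial^2L/\partial\theta_j^2=-\gamma_j\beta_j\ge0$. These are the optimality conditions for $L$ on the cube, so $L=0$ there. By Fact~\ref{fact:saddle}, $U$ has full measure.

The qubits are independent, and so
\begin{equation}
X_i=-\sum_j\Phi_{ij}\sin\theta_j\,\partial_j,\qquad
\|X_i\|^2=\sum_j\Phi_{ij}^2(1-\beta_j^2)=\Delta_i .
\end{equation}
The fields $\sin\theta_j\,\partial_j$ commute, hence so do the $X_i$. By \eqref{eq:drift}, $b=-P_\Gamma\nabla F$, where
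\begin{equation}
F=\frac18\sum_i\Delta_i^2\quad\text{under (D)},\qquad F=\frac14\sum_i\Delta_i\quad\text{under (E)}.
\end{equation}
By Fact~\ref{fact:saddle} and Lemma~\ref{lem:hess}, for almost every $\theta_0$ the trajectory converges to a critical point of $F|_\Gamma$ with positive semidefinite Hessian. At this point, let $J=\{j:|\beta_j|<1\}$.

If $u$ is supported on $J$ and $\Phi u=0$, then $\beta+\varepsilon u$ defines a smooth curve in $\Gamma$ for small $\varepsilon$. Along it,
\begin{equation}
\Delta_i(\varepsilon)=\Delta_i-2\varepsilon\sum_j\Phi_{ij}^2\beta_ju_j-\varepsilon^2\sum_j\Phi_{ij}^2u_j^2 .
\end{equation}

Under (E), suppose that $|J|>M$. Then such a vector $u\ne0$ exists. The second derivative of $F$ is $-\frac12\sum_{i,j}\Phi_{ij}^2u_j^2$, which is negative because $\Phi$ has no zero column. This is a contradiction.

Under (D), suppose that $|J|>2M$. We can then choose $u\neq0$ so that the $M$ terms linear in $\varepsilon$ vanish as well. The second derivative of $F$ is $-\frac12\sum_i\Delta_i\sum_j\Phi_{ij}^2u_j^2$. Pick $i$ and $j$ with $\Phi_{ij}u_j\ne0$. Since $j\in J$, we have $\Delta_i>0$. The second derivative is again negative, a contradiction.
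\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:harm}]
Since $\Phi$ has rank $M$, the vector $y=\Phi\beta^*$ is regular for almost every $\beta^*$. Each of the at least $p-2M$ weights equal to $\pm1$ differs from $\beta^*_j$ by at least $\frac12$, which gives the bound. The last sentence follows because $G$ is continuous and fixes the angles of the target.
\end{proof}

\section{Proof of Theorem~\ref{thm:fourier}}\label{app:fourier}

Write $f=\sum_{\omega\in\Omega\cup(-\Omega)}c_\omega e^{i\omega^\top x}$, so that $\|f\|_{\rm A}=\|c\|_1$ and $\|f\|_\mu=\|c\|_2$. The exponentials form a bounded orthonormal system. We use the following standard consequence \cite[Theorems 12.31, 6.13 and 4.25]{foucart}.

\begin{fact}\label{fact:cs}
There are absolute constants $C$ and $C'$ such that, if $M\ge C\kappa\log^4p$, the following holds with probability at least $1-1/p$. For every $f^*$ with at most $2\kappa$ nonzero coefficients $c_\omega$ and every $f$ with frequencies in $\Omega\cup(-\Omega)$,
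\begin{equation}
\|f-f^*\|_\mu\le C'\max\big(0,\|f\|_{\rm A}-\|f^*\|_{\rm A}\big)+C'\Big(\frac1M\sum_i|f(x_i)-f^*(x_i)|^2\Big)^{1/2}.
\end{equation}
\end{fact}

Fix inputs for which this holds and $\Phi$ has rank $M$. Implicit constants below may depend on $\Omega$, on the inputs and on $f^*$, but not on $B$. Write $y_i=f^*(x_i)+e_i$. Adding to $f^*$ the MNLS of the labels $e$ gives an interpolant of $y$ whose norm $\|\cdot\|_{\rm A}$ is at most $\|f^*\|_{\rm A}+O(\|e\|)$. Take $B>\|f^*\|_{\rm A}+1$ and $e$ small, so that this norm is less than $B$.

\medskip\noindent\emph{Item 1.}
For a state $\rho$ on $\Hout$, let $\rho_\omega=\langle\omega|\rho|\omega\rangle$ be its unnormalized qubit block. By \eqref{eq:fourierobs},
\begin{equation}
a_\omega=B\Tr(\rho_\omega\sigma^x),\qquad b_\omega=B\Tr(\rho_\omega\sigma^y),\qquad
\Tr[\rho\,O(x)^2]=B^2\sum_{\omega\in\Omega}\Tr\rho_\omega\ge B\,\|f\|_{\rm A}.
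\end{equation}
Conversely, every $f$ with $\|f\|_{\rm A}\le B$ is realized with equality in the last bound. To see this, take each $\rho_\omega$ proportional to a pure equatorial state, and put the remaining weight on an idle state.

The model can therefore fit $y$, and $y$ is regular for almost every small $e$. Among interpolating states, the minimum of $\sum_i\Delta_i$ is
\begin{equation}
MB\min\|f\|_{\rm A}-\|y\|^2,
\end{equation}
where the minimum runs over all interpolants with frequencies in $\Omega$. Every minimizing state realizes a minimizing $f$. By Theorem~\ref{thm:minvar} with $k=1$, the selected model is such a minimizer. Hence $\|f\|_{\rm A}\le\|f^*\|_{\rm A}+O(\|e\|)$. Fact~\ref{fact:cs} gives $\|f-f^*\|_\mu=O(\|e\|)$, which is at most $\delta$ for small $e$.

\medskip\noindent\emph{Item 2.}
This is a lazy training argument \cite{chizat}. Up to a change of time, the gradient flow is that of the model $\bar f=f/B$, with weights $\bar\beta=\beta/B$, trained on the labels $y/B$. The model $\bar f$ does not depend on $B$.

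At $V_*$, we have $\bar\beta=0$. The operators $|\omega\rangle\langle\omega|\otimes\sigma^{x}$ and $|\omega\rangle\langle\omega|\otimes\sigma^{y}$ are orthogonal in the trace inner product and have equal norms. Since $\Hout$ is maximally mixed, Lemma~\ref{lem:grad} gives
\begin{equation}
d\bar\beta(\nabla\bar f_i)=c\,\phi(x_i)\quad\text{at }V_*,
\end{equation}
with a constant $c>0$. The tangent kernel at $V_*$ is thus $c\,\Phi\Phi^\top$, which is positive definite.

In a fixed ball around $V_*$, the residual $\bar r$ then decays exponentially at a fixed rate from its initial size $O(1/B)$. For large $B$, the trajectory stays in this ball, has length $O(1/B)$, and converges to an interpolant. Along it,
\begin{equation}
\dot{\bar\beta}=-c\sum_i\bar r_i\,\phi(x_i)+O(\|\bar r\|/B).
\end{equation}
Integrating and multiplying by $B$ shows that the final $\beta$ is within $O(1/B)$ of the row space of $\Phi$. The projection of any interpolant onto the row space is $\bmnls$. Hence $\|\beta-\bmnls\|=O(1/B)$. Since $U$ is open and $G$ is continuous, the claim follows for all initializations near $V_*$.

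\medskip\noindent\emph{The MNLS.}
For any labels, $\fmnls$ lies in the span of the $M$ functions $\phi(x_i)^\top\phi(\cdot)$. Let $\Pi$ be the orthogonal projection onto this span in $L^2(\mu)$. The functions $u_\omega=\sqrt2\cos(\omega^\top x)$ are orthonormal, so
\begin{equation}
\sum_{\omega\in\Omega}\|\Pi u_\omega\|_\mu^2\le M\le|\Omega|/4 .
\end{equation}
At least half of the frequencies therefore have $\|\Pi u_\omega\|_\mu^2\le\frac12$. For these, every function in the span is at squared distance at least $\frac12\|f^*\|_\mu^2$ from $f^*=\cos(\omega^\top x)$. \qed

\end{document}
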